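\documentclass{amsart}
\usepackage{amsmath,amssymb,a4wide,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\HS}{\mathrm{HS}}

\title[Noise Collapse in Neural Likelihood Approximation]{Noise Collapse in Neural Likelihood Approximation: A Sharp Threshold for the Number of Prior Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Neural likelihood approximation, Bayesian inverse problem, nested Monte Carlo, noise calibration, random energy model}

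\begin{document}

\begin{abstract}
An un-normalized likelihood can be trained from joint samples if its normalizing constant is replaced by an average over $M$ prior samples. We ask which noise level this procedure learns. Let $I$ be the mutual information between the unknown and a measurement with Gaussian noise. For every square-integrable forward map, the learned noise variance is zero when $M\le e^I$, even if the forward map is known and the training data are unlimited. For Gaussian priors and Lipschitz forward maps it is almost exact once $\log M\ge I+C\sqrt{I\log I}$. For linear Gaussian problems in which no single direction dominates, we determine the transition exactly. It occurs at an explicit sample size $M_*\asymp\sqrt d\,e^I$, where $d$ is the effective dimension. If $M/M_*\to\tau>1$, the ratio of learned to true variance converges to the minimizer of $(\tau\,\Gamma(1-v))^{1/v}$ over $0<v<1$, whatever the singular values are. The threshold and the limit are unchanged when a linear forward map and a full noise covariance are learned together.
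\end{abstract}

\maketitle

\section{Introduction}

The spread of a Bayesian posterior depends strongly on the noise level, which in many inverse problems is unknown. Schneider, Helin and Taghizadeh \cite{SHT} proposed to learn the negative log-likelihood from $N$ joint samples without requiring the model to be normalized. The normalizing constant enters their objective instead, and is estimated from $M$ prior samples per measurement. In their \emph{calibrated residual approximation}, both the forward map and the noise covariance are trainable. They prove consistency for a fixed problem and a bounded class as $N,M\to\infty$, and leave the choice of $M$ open.

We ask \emph{which noise level is learned with a given $M$}. The question arises from a particular feature of the objective. In a normalized Gaussian likelihood, the log-determinant penalizes small variances. Here that term cancels, and only the estimated normalizing constant can stop the variance from shrinking. We show that it does so exactly when the best prior sample fits the measurement better, on average, than the true unknown does. We then locate this threshold and compute what is learned above it.

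\subsection{State of the art}
Calibration of noise parameters by the expected Kullback--Leibler divergence between posteriors is developed in \cite{SH}. For a fixed integrand, nested Monte Carlo has bias $O(1/M)$ under regularity conditions \cite{Rainforth}. The empirical objective of \cite{SHT} is known in representation learning as the decoupled contrastive loss \cite{Yeh}. Whiteley \cite{Whiteley} bounds its bias by $(e^{2b}-1)^2/(8M)$ for similarity scores bounded by $b$. Such bounds degenerate as the trial variance tends to zero, so they do not tell us whether a minimizer exists.

The size $e^I$ is familiar from mutual information estimation \cite{MS} and from importance sampling. Chatterjee and Diaconis \cite{CD} showed that the logarithm of the sample size required for importance sampling is a Kullback--Leibler divergence, up to the fluctuations of the log-weights. In a linear inverse problem these fluctuations are of order $\sqrt d$, where $d$ is the effective dimension of \cite{APSS}. We use their truncation argument for nonlinear problems. For linear problems the transition that we find has width of order one in $\log M$, which that argument does not resolve.

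Our analysis draws on two further subjects. First, the best fit among $M$ prior samples is the distortion of a random codebook. Its high-resolution asymptotics go back to Zador \cite{Zador}, and the factor $\sqrt d$ in our threshold corresponds to the $\frac12\log n$ redundancy of lossy coding at block length $n$ \cite{ZYW,YZ}. Second, the estimated normalizing constant is the partition function of a random energy model \cite{Derrida}, whose stable limit laws at low temperature are known \cite{BKL,BBM}. Closest to our work, Biroli and M\'ezard \cite{BM} apply this picture to kernel density estimation with exponentially many samples and find that the optimal bandwidth lies in the low-temperature phase. They optimize the leading exponential order of a criterion with a normalized kernel, which rules out collapse. At our threshold the leading orders cancel, and the minimizer is decided by the constant term of the expected objective. We compute this term for general spectra, uniformly over small perturbations of the model.

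\subsection{The problem setting}
Let $\mu$ be a prior on a separable Hilbert space $H$, let $A:H\to\R^m$ be measurable, and let
\[
y=A(x)+\varepsilon,\qquad \varepsilon\sim\N(0,\Sigma_0),\qquad L(x,y)=\tfrac12\norm{A(x)-y}_{\Sigma_0}^2 ,
\]
where $\varepsilon$ is independent of $x$, $\Sigma_0$ is invertible and $\norm{a}_\Sigma=|\Sigma^{-1/2}a|$. As in \cite{SHT}, we write $\lambda$ for the joint law, $\pi$ for the law of $y$ and $\mu^y$ for the posterior. Given independent samples $(x_i,y_i)\sim\lambda$ and $x_{i,j}\sim\mu$, the training objective and its mean are
\[
\Phi_{N,M}(f)=\frac1N\sum_{i=1}^N\Big[f(x_i,y_i)+\log\frac1M\sum_{j=1}^Me^{-f(x_{i,j},y_i)}\Big],\qquad \Phi^M(f)=\E\,\Phi_{N,M}(f).
\]
Both are convex in $f$, and neither changes when a function of $y$ is added to $f$. The potential with the true forward map and the covariance $v\Sigma_0$ is $L/v$.

\begin{definition}
The \emph{learned variance ratio} is $v_M=1/\beta_M$, where
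\[
\beta_M=\inf\{\beta\ge0:\ \partial_\beta\Phi^M(\beta L)\ge0\},\qquad\inf\emptyset=\infty.
\]
We define $\hat v_{N,M}$ in the same way from $\Phi_{N,M}$. The noise \emph{collapses} if $v_M=0$, and the \emph{critical sample size} is $M_c=\inf\{M:v_M>0\}$.
\end{definition}

By convexity, $v_M$ minimizes $\Phi^M(L/v)$, with $v_M=0$ when the objective decreases all the way to zero variance. The correct value is $v=1$. We also use the notation
\[
\ell(x,y)=\log\frac{d\mu^y}{d\mu}(x),\qquad I=\E^\lambda\ell,\qquad Q=\ell-I,\qquad W(y)=\E^{\mu^y}Q,\qquad V=\E^\lambda(Q-W)^2 .
\]
Thus $I$ is the mutual information, or expected information gain.

\subsection{Our contribution}
We prove the following results.
\begin{itemize}
\item The noise is always underestimated, and it collapses whenever $M\le e^I$. Theorem~\ref{thm: collapse} gives a necessary and sufficient condition for collapse.
\item For Gaussian priors and nonlinear Lipschitz forward maps, $v_M$ rises from $0$ to at least $1-I^{-2}$ as $\log M$ goes from $I$ to $I+C\sqrt{I\log I}$ (Theorem~\ref{thm: cutoff}). The constant does not depend on the dimensions.
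\item For linear Gaussian problems, our main result (Theorem~\ref{thm: profile}) determines $M_c$ up to a factor $1+o(1)$. It also identifies a universal curve that approximates $v_M$ uniformly in $M$, and the limit law of $\hat v_{N,M}$ when $N$ is at least proportional to $d$.
\item The same threshold and curve govern the calibrated residual approximation with a trainable linear forward map and a scalar, diagonal or full covariance (Theorem~\ref{thm: joint}).
\end{itemize}
Section~\ref{s: general} treats general forward maps and Section~\ref{s: linear} treats linear ones. Section~\ref{s: numbers} evaluates the formulas, and Section~\ref{s: conclusions} concludes. The longer proofs are in the appendices.

\section{The learned noise level and main properties}\label{s: general}

Throughout, $x_1',\dots,x_M'\sim\mu$ and $y\sim\pi$ are independent, and $Q_j=Q(x_j',y)$. For a function $g$ put
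\[
R(g)=\log\sum_{j=1}^Me^{g(x_j',y)},\qquad \Lambda_g(y)=\log\E^{\mu^y}e^{g}.
\]
If $f+g$ depends only on $y$ and $\E^\lambda g=0$, then
\begin{equation}\label{eq: Phi R}
\Phi^M(f)+\log M=\E R(g).
\end{equation}
In particular, this holds for $f=\beta L$ and $g=\beta Q$. We abbreviate $J(\beta)=\E R(\beta Q)$.

\subsection{Assumptions}

\begin{assumption}\label{ass: basic}
The map $A$ is not $\mu$-almost surely constant, and $\E^\mu|A(x)|^2<\infty$.
\end{assumption}

Jensen's inequality gives $0\le-\log\E^\mu e^{-L}\le\E^\mu L$. Hence $\ell$ is then integrable under both $\lambda$ and $\mu\otimes\pi$.

\begin{assumption}\label{ass: lipschitz}
The prior is Gaussian with covariance operator $C_\mu$, and $\norm{A(x)-A(x')}_{\Sigma_0}\le C_A\norm{x-x'}$ for all $x,x'$, where $C_A\norm{C_\mu}^{1/2}\le K$.
\end{assumption}

\subsection{Main properties}
The true unknown has mean squared residual $m$. The best of the prior samples has mean squared residual
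\[
D_M=\E\min_{j\le M}\norm{A(x_j')-y}_{\Sigma_0}^2.
\]

\begin{theorem}\label{thm: collapse}
Let Assumption~\ref{ass: basic} hold.
\begin{enumerate}
\item[(i)] We have $0\le v_M\le v_{M+1}<1$, and $\hat v_{N,M}\to v_M$ almost surely as $N\to\infty$.
\item[(ii)] We have $v_M>0$ if and only if $D_M<m$. If $D_M>m$, then $\Phi^M(L/v)\to-\infty$ as $v\downarrow0$, and almost surely the same holds for $\Phi_{N,M}$ for all large $N$.
\item[(iii)] If $M\le e^I$, then $D_M>m$. If $\log M\le I-2t$ with $t>0$, then for every $N\ge1$,
\[
\PP(\hat v_{N,M}>0)\le e^{-Nt}+\frac{\Var^\lambda(\ell)}{Nt^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Since $Q+L$ depends only on $y$ and has mean $m/2$,
\begin{equation}\label{eq: slope}
J'(\beta)=\E\frac{\sum_jQ_je^{\beta Q_j}}{\sum_je^{\beta Q_j}}\ \longrightarrow\ \E\max_jQ_j=\frac{m-D_M}2\qquad(\beta\to\infty).
\end{equation}
For almost every $y$, the function $Q(\cdot,y)$ is not $\mu$-almost surely constant. Hence $J'$ is strictly increasing if $M\ge2$. If $M=1$, it is a negative constant, because $D_1>m$. This proves the claims about $v_M$ and $\Phi^M$ in (ii). The strong law of large numbers, applied to the empirical derivative at rational $\beta$ and to its limit as $\beta\to\infty$, gives the almost sure claims in (i) and (ii).

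Fix $y$ and $\beta>0$, and put
\[
w=e^{\beta Q(\cdot,y)},\qquad\varphi(t)=\E^\mu e^{-tw},\qquad a(t)=\frac{\E^\mu[Qwe^{-tw}]}{\E^\mu[we^{-tw}]}.
\]
The identity $1/s=\int_0^\infty e^{-ts}dt$ gives
\[
\E\Big[\frac{\sum_jQ_je^{\beta Q_j}}{\sum_je^{\beta Q_j}}\Bigm|y\Big]=M\int_0^\infty\E^\mu[Qwe^{-tw}]\,\varphi(t)^{M-1}dt=\int_0^\infty a(t)\,d\big(1-\varphi(t)^M\big).
\]
The function $a$ is strictly decreasing, since $-a'(t)$ is a covariance of $Q$ and $e^{\beta Q}$. The distribution function $1-\varphi^M$ increases with $M$. Therefore $J'(\beta)$ is nondecreasing in $M$. For $\beta=1$ we have $a(0)=W(y)$, so $J'(1)<\E^\pi W=0$. This proves (i).

For $M\ge2$, Jensen's inequality and $\E^\mu e^\ell=1$ give
\begin{equation}\label{eq: jensen}
\E\max_jQ_j<J(1)\le\log M-I.
\end{equation}
With \eqref{eq: slope} and $D_1>m$, this proves the first claim in (iii). If $\hat v_{N,M}>0$, then $\sum_i\max_j\ell(x_{i,j},y_i)\ge\sum_i\ell(x_i,y_i)$. So the left side is at least $N(I-t)$ or the right side is at most $N(I-t)$. The exponential of the left side has mean at most $M^N$, and the inequalities of Markov and Chebyshev finish the proof.
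\end{proof}

The next theorem, proved in Appendix~\ref{app: proofs}, shows that the exponent $I$ is sharp for nonlinear problems on function spaces.

\begin{theorem}\label{thm: cutoff}
Let Assumption~\ref{ass: lipschitz} hold. There is a constant $C$, depending only on $K$, such that
\[
I\ge C\quad\text{and}\quad\log M\ge I+C\sqrt{I\log I}\qquad\text{imply}\qquad 1-I^{-2}<v_M<1 .
\]
\end{theorem}

If $D_M>m$, the objective is unbounded below on every class that contains all the potentials $L/v$. A converse requires some restriction on the trainable forward maps, as the following example shows.

\begin{example}\label{ex: relu}
Let Assumption~\ref{ass: basic} hold, and suppose that $e\cdot A(x)$ is not essentially bounded above for some unit vector $e$. Given $M$, choose $t>M\,\E^\pi(e\cdot y)_+$ and put $\chi(x)=(e\cdot A(x)-t)_+$. For linear $A$ this is a single ReLU unit. Up to a function of $y$, the calibrated residual potential $f=\frac{\beta}{2\eta}|\eta\chi(x)e-y|^2$ equals $\beta(\frac\eta2\chi^2-\chi\,e\cdot y)$. Hence
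\[
\Phi^M(f)\le\beta\Big[\tfrac\eta2\,\E^\mu\chi^2-t\,\E^\mu\chi+M\,\E^\mu\chi\;\E^\pi(e\cdot y)_+\Big].
\]
For small $\eta>0$, the right side tends to $-\infty$ as $\beta\to\infty$. On a class containing these potentials, no finite $M$ makes the objective bounded below.
\end{example}

\begin{remark}
These results are compatible with the consistency theorem of \cite{SHT}, where the trial covariances are bounded below. Under a constraint $v\ge v_->0$, the minimizer is $\max(v_M,v_-)$. So for $M\le e^I$, training returns the bound that the user supplied.
\end{remark}

\section{The exact threshold and data-driven estimates}\label{s: linear}

\subsection{Assumptions}
Let $H=\R^n$, let $\mu=\N(0,C_\mu)$ with $C_\mu$ invertible, and let $A$ be linear. Let $s_1\ge\dots\ge s_r>0$ be the nonzero eigenvalues of $\Sigma_0^{-1/2}AC_\mu A^\top\Sigma_0^{-1/2}$, and put $\rho_i=s_i/(1+s_i)$. The effective dimension is $d=\sum_i\rho_i$. With $U=\E^\pi W^2$, formula \eqref{eq: Q} below gives
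\[
I=\tfrac12\sum_i\log(1+s_i),\qquad U=\tfrac12\sum_i\rho_i^2,\qquad V=d-U,\qquad U\le d/2\le V.
\]

\begin{assumption}\label{ass: linear}
We are given a sequence of such problems along which
\[
d_0:=\frac{I}{1+\log(1+s_1)}\longrightarrow\infty .
\]
\end{assumption}

All quantities, including $n$ and $m$, may vary along the sequence, and limits are taken along it unless stated otherwise. The assumption says that the information grows and that no single direction carries a fixed fraction of it. It implies $d\to\infty$, since $d\ge2d_0$ by \eqref{eq: I growth}.

\begin{example}
Assumption~\ref{ass: linear} holds if $s_1$ is bounded and $I\to\infty$. It also holds in the small-noise limit of any fixed problem of infinite rank. Indeed, if $s_i=a_i/\delta^2$ for a fixed positive nonincreasing sequence $(a_i)$, with $\delta\to0$ and $r\to\infty$, then $\liminf d_0\ge i/2$ for every $i$. This includes severely ill-posed problems such as Gaussian deblurring.
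\end{example}

\subsection{The transition}
Let $\gamma$ be Euler's constant, $\Gamma$ the gamma function and $\zeta$ the Riemann zeta function. Define
\[
M_*=\sqrt{2\pi V}\,\exp\Big(I-\gamma+\frac U{2V}\Big)
\]
and
\[
G(v)=-\log\Gamma(1-v)-v\,\frac{\Gamma'(1-v)}{\Gamma(1-v)}=\sum_{p\ge2}\Big(1-\frac1p\Big)\zeta(p)\,v^p .
\]
The function $G$ is an increasing bijection from $[0,1)$ onto $[0,\infty)$. For $\tau>0$ and $\beta>1$ put
\[
v_*(\tau)=G^{-1}\big((\log\tau)_+\big),\qquad F_\tau(\beta)=\beta\log\big(\tau\,\Gamma(1-1/\beta)\big)-\gamma .
\]
Then $F_\tau'(\beta)=\log\tau-G(1/\beta)$, so $F_\tau$ is strictly convex. For $\tau>1$ its minimizer is $1/v_*(\tau)$. Equivalently, $v_*(\tau)$ minimizes $(\tau\,\Gamma(1-v))^{1/v}$.

\begin{theorem}\label{thm: profile}
Let Assumption~\ref{ass: linear} hold. Then
\[
\frac{M_c}{M_*}\to1\qquad\text{and}\qquad\sup_{M\ge1}\big|v_M-v_*(M/M_*)\big|\to0 .
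\]
If $M/M_*\to\tau\in(0,\infty)$ and $d/N\to\alpha\in[0,\infty)$, then $\hat v_{N,M}$ converges in distribution to $v_*(\tau e^{\sqrt\alpha Z})$, where $Z\sim\N(0,1)$.
\end{theorem}

We derive this from an expansion of the objective that also covers changes in the forward map and the covariance. Let $\Q$ be the space of even polynomials of degree at most two on $\R^{n+m}$, with the norm $\norm{\cdot}_2$ of $L^2(\lambda)$, and let
\[
\Q_0=\{k\in\Q:\ \E^{\mu^y}k=0\text{ for all }y,\ \ \E^\lambda[kQ]=0\}.
\]

\begin{theorem}\label{thm: expansion}
Let Assumption~\ref{ass: linear} hold and let $M/M_*\to\tau\in(0,\infty)$. Uniformly over $\beta$ in compact subsets of $(1,\infty)$ and over $k\in\Q_0$ with $\norm k_2\le1/6$, we have $\E[R(\beta(Q+k))^2]=O(1)$ and
\[
\E R\big(\beta(Q+k)\big)=F_\tau(\beta)+\beta\,\E^\pi\Lambda_k+o(1).
\]
\end{theorem}

The proof is in Appendix~\ref{app: proofs}.

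\begin{proof}[Proof of Theorem~\ref{thm: profile}]
Let $M/M_*\to\tau\in(0,\infty)$. Theorem~\ref{thm: expansion} with $k=0$ gives $J\to F_\tau$ on $(1,\infty)$. By convexity, $J'(\beta)\to\log\tau-G(1/\beta)$, and so $v_M\to v_*(\tau)$. This convergence is uniform in $M$, because $v_M\in[0,1)$ is monotone in $M$ and $v_*$ increases continuously from $0$ to $1$.

If $\tau>1$, it follows that $v_M>0$ eventually. If $\tau<1$, choose $\beta$ with $F_\tau(\beta)<0$. Since $\beta\,\E\max_jQ_j\le J(\beta)$, equation \eqref{eq: slope} shows that $D_M>m$ eventually. Hence $M_c/M_*\to1$.

For the last claim, write
\[
\Phi_{N,M}(\beta L)+\log M=\bar R(\beta)-\beta\bar Q,\qquad\bar Q=\frac1N\sum_iQ(x_i,y_i),
\]
where $\bar R(\beta)$ is an average of $N$ independent copies of $R(\beta Q)$. Since $N\to\infty$, the second moment bound gives $\bar R(\beta)\to F_\tau(\beta)$ in probability. By convexity, also $\bar R'(\beta)\to F_\tau'(\beta)$ in probability. By \eqref{eq: Q}, $\bar Q$ is a centred Gaussian quadratic form of variance $d/N$ whose matrix has norm at most $1/N$. So $-\bar Q$ converges in distribution to $\sqrt\alpha Z$ by Lemma~\ref{lem: quadratic}. For all but at most one $v\in(0,1)$, we obtain
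\[
\PP(\hat v_{N,M}\ge v)=\PP\big(\bar R'(1/v)-\bar Q\ge0\big)\to\PP\big(\log\tau+\sqrt\alpha Z\ge G(v)\big).\qedhere
\]
\end{proof}

\begin{remark}
Calibration can succeed before the inner Monte Carlo estimate is accurate. For $M=\lceil de^I\rceil$, Theorem~\ref{thm: profile} gives $v_M\to1$. Let $\bar w=M^{-1}\sum_je^{\ell(x_j',y)}$ be the ratio of the estimated to the true normalizing constant. Splitting according to whether some $e^{\ell(x_j',y)}$ exceeds $Md$ gives $\E\min(\bar w,1)\le\lambda(\ell\le\log(Md))+1/d$. This tends to $1/2$, because $Q/\sqrt d$ is asymptotically standard normal. Thus $\bar w$ does not tend to $1$ in probability.
\end{remark}

\subsection{Learning the forward map and the covariance}
Let $\F$ be any class with $\{L/v:v>0\}\subset\F\subset\Q$. The main example is
\[
\F_{\text{calibrated}}=\Big\{\tfrac12\norm{Bx-y}_\Sigma^2\ \Big|\ B\in\mathcal A,\ \Sigma\in\mathcal G\Big\},
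\]
where $\mathcal A$ is any set of matrices containing $A$, and $\mathcal G$ is any set of covariances containing the positive multiples of $\Sigma_0$. Project $f-\E^{\mu^y}f$ orthogonally onto $Q-W$ in $L^2(\lambda)$. This shows that each $f\in\Q$ has a unique representation
\[
f=\beta_fL-h_f+(\text{a function of }y),\qquad\beta_f\in\R,\quad h_f\in\Q_0 .
\]
Here $1/\beta_f$ is the variance ratio of $f$, and $h_f$ contains all other errors that affect the posterior. For comparison, $\|L-\E^{\mu^y}L\|_2=\sqrt V\to\infty$.

\begin{theorem}\label{thm: joint}
Let Assumption~\ref{ass: linear} hold, let $M/M_*\to\tau\in(0,\infty)$ and let $\delta>0$. For each problem far enough along the sequence, the following hold almost surely.
\begin{enumerate}
\item[(i)] If $\tau<1$, then $\inf_\F\Phi_{N,M}=-\infty$ for all large $N$.
\item[(ii)] If $\tau>1$, then $\inf_\F\Phi_{N,M}$ is finite for all large $N$. If $f_N^*\in\F$ and $\Phi_{N,M}(f_N^*)-\inf_\F\Phi_{N,M}\to0$ as $N\to\infty$, then for all large $N$,
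\[
\big|1/\beta_{f_N^*}-v_*(\tau)\big|\le\delta\qquad\text{and}\qquad\|h_{f_N^*}\|_2\le\delta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For $\tau<1$ we showed above that $D_M>m$ eventually, so (i) follows from Theorem~\ref{thm: collapse}.

For (ii), put $\beta_*=1/v_*(\tau)$. We may assume that $\delta<\min(1/6,\beta_*-1)$. Consider the compact convex set
\[
\mathcal B=\{(\beta,h)\in\R\times\Q_0:\ |\beta-\beta_*|\le\delta,\ \norm h_2\le\delta\}.
\]
Lemmas~\ref{lem: mgf} and~\ref{lem: quadratic} give $\E^\pi\Lambda_k\ge\norm k_2^2/12$ for $k\in\Q_0$ with $\norm k_2\le1/6$. We apply \eqref{eq: Phi R} and Theorem~\ref{thm: expansion} with $k=h/\beta$. Uniformly on $\mathcal B$, this gives
\[
\Phi^M(\beta L-h)-\Phi^M(\beta_*L)\ge F_\tau(\beta)-F_\tau(\beta_*)+\frac{\norm h_2^2}{12\beta}+o(1).
\]
So there is a $c>0$ such that, far enough along the sequence, the left side is at least $2c$ on the boundary of $\mathcal B$.

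Fix such a problem. Almost surely, $\Phi_{N,M}\to\Phi^M$ on a countable dense subset of the finite-dimensional space $\R\times\Q_0$. By convexity, the convergence is then uniform on compact sets \cite[Theorem 10.8]{Rock}. For large $N$, therefore,
\[
\Phi_{N,M}(\beta L-h)\ge\Phi_{N,M}(\beta_*L)+c
\]
on the boundary of $\mathcal B$, and by convexity everywhere outside $\mathcal B$. Since $\beta_*L\in\F$, the claim follows.
\end{proof}

\section{Numerical illustration}\label{s: numbers}

The following values are computed from $\tau=e^{G(v)}$. They describe the limiting curve and are not simulation results.
\begin{center}
\begin{tabular}{c|cccccc}
learned variance ratio $v$ & $0$ & $0.25$ & $0.5$ & $0.75$ & $0.9$ & $0.99$\\ \hline
$M/M_*$ & $\le1$ & $1.07$ & $1.51$ & $6.57$ & $1.2\cdot10^3$ & $1.7\cdot10^{41}$
\end{tabular}
\end{center}
The curve rises abruptly and then levels off slowly:
\[
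v_*(\tau)\sim\frac{\sqrt{12(\tau-1)}}{\pi}\quad(\tau\downarrow1),\qquad 1-v_*(\tau)\sim\frac1{\log\tau}\quad(\tau\to\infty).
\]
For a concrete size, take $100$ independent measured directions, each with signal-to-noise ratio $s_i=1$. By Theorem~\ref{thm: collapse}, the noise collapses for every $M\le2^{50}\approx1.1\cdot10^{15}$. The asymptotic formula for the threshold gives $M_*\approx1.1\cdot10^{16}$.

\section{Conclusions}\label{s: conclusions}

With nested Monte Carlo normalization, the noise level can be learned only if the number of prior samples exceeds the exponential of the information gain. More joint data do not help. For linear Gaussian problems we found the exact threshold and a universal law for the bias above it. The effect is due to the estimator. If $x_i$ is included in its own inner sum, one obtains the ranking objective of \cite{MC}, for which $L$ is a population minimizer for every $M$.

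The calibrated residual approximation was the least accurate of the three neural models tested in \cite{SHT}. We do not claim that collapse was the cause. The value of $M$ is not reported there, and a network trained for finitely many epochs need not approach the infimum. It remains open whether the curve $v_*$ extends to nonlinear forward maps, and how large $N$ must be in Theorem~\ref{thm: joint}.

\appendix
\section{Auxiliary results}

The positive constants $c$ and $C$ may change from line to line.

\begin{lemma}\label{lem: mgf}
If $k\in L^4(\lambda)$ and $\E^{\mu^y}k=0$ for almost every $y$, then $\Lambda_k\ge0$ and $\E^\pi\Lambda_k\ge\frac16\E^\lambda[k^2-k^4]$.
\end{lemma}

\begin{proof}
Use $e^t\ge1+t+\frac13\min(t^2,1)$, then $\log(1+a/3)\ge a/6$ for $0\le a\le1$, and finally $\min(t^2,1)\ge t^2-t^4$.
\end{proof}

\begin{lemma}\label{lem: quadratic}
Let $\xi$ be a standard Gaussian vector.
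\begin{enumerate}
\item[(a)] Let $B$ be symmetric with $\norm B\le b$, and let $X=\frac12(\xi^\top B\xi-\tr B)$. Then $\E X^2=\frac12\norm B_\HS^2$, $\E X^4\le15(\E X^2)^2$, and
\[
|\E e^{i\omega X}|\le(1+b^2\omega^2)^{-\norm B_\HS^2/(4b^2)},\qquad\PP(|X|\ge t)\le2e^{-c\min(t^2/\norm B_\HS^2,\ t/b)}.
\]
If $b\to0$ and $\E X^2\to\sigma^2$, then $X$ converges in distribution to $\N(0,\sigma^2)$.
\item[(b)] Let $X=\sum_j(-\frac12a_j\xi_j^2+b_j\xi_j)$ have variance $\sigma^2$, where $0\le a_j\le1$. Then, for absolute constants $C_0,c>0$,
\[
\PP(|X-\E X|\le C_0)\ge c/\sqrt{1+\sigma^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), diagonalize $B$, with eigenvalues $b_j$. Then $|\E e^{i\omega X}|=\prod_j(1+b_j^2\omega^2)^{-1/4}$, and $1+b_j^2\omega^2\ge(1+b^2\omega^2)^{b_j^2/b^2}$. The other claims are the usual moment formulas, Bernstein's inequality and Lyapunov's central limit theorem.

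For (b), we have
\[
\log\E e^{i\omega X}=-\frac12\sum_j\Big[\log(1+ia_j\omega)+\frac{b_j^2\omega^2}{1+ia_j\omega}\Big].
\]
The third derivative has modulus at most $\sum_j(a_j^3+3a_jb_j^2)\le3\sigma^2$. Hence, for $|\omega|\le1/2$,
\[
e(\omega):=\big|\E e^{i\omega(X-\E X)}-e^{-\sigma^2\omega^2/2}\big|\le\tfrac12\sigma^2|\omega|^3e^{-\sigma^2\omega^2/4}.
\]
By Esseen's smoothing inequality \cite[XVI.3]{Feller}, the Kolmogorov distance between the law of $X-\E X$ and $\N(0,\sigma^2)$ is at most $\int_{-1/2}^{1/2}e(\omega)|\omega|^{-1}d\omega+C/\sigma\le C'/\sigma$. If $\sigma\ge C_0/2$, this Gaussian gives $[-C_0,C_0]$ mass at least $C_0/(10\sigma)$, so the claim follows for a large enough $C_0$. If $\sigma<C_0/2$, use Chebyshev's inequality.
\end{proof}

For the rest of this appendix, let Assumption~\ref{ass: linear} hold. After whitening and rotating the measurement, the coordinates of $u=Ax$ are independent, with $u_i\sim\N(0,s_i)$ for $i\le r$ and $u_i=0$ otherwise. Write $y_i=\sqrt{1+s_i}\,z_i$, with $s_i=0$ for $i>r$. Under $\lambda$, the pair $(x,y)$ is an invertible linear image of a standard Gaussian vector $(z,\xi)\in\R^{m+n}$. We can choose $\xi$ so that $y_i-u_i=\sqrt{1-\rho_i}\,z_i+\sqrt{\rho_i}\,\xi_i$ for $i\le r$. Thus
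\begin{equation}\label{eq: Q}
Q=\frac12\sum_{i\le r}\big[z_i^2-(y_i-u_i)^2\big]=\sum_{i\le r}\Big[\frac{\rho_i}2(z_i^2-\xi_i^2)-\sqrt{\rho_i(1-\rho_i)}\,z_i\xi_i\Big],
\end{equation}
and $W=\frac12\sum_i\rho_i(z_i^2-1)$. In the convention of Lemma~\ref{lem: quadratic}(a), the matrix of $Q$ has nonzero eigenvalues $\pm\sqrt{\rho_i}$, so $\E^\lambda Q^2=d$.

The next lemma is a weighted local limit theorem.

\begin{lemma}\label{lem: local}
For each problem in the sequence, let $k\in\Q_0$ satisfy $\norm k_2\le1/6$. Then $\E^\pi e^{2\Lambda_k}\le2$. Far enough along the sequence, the measure $\E^{\mu^y}[e^k;\,Q+k\in dt]$ has a continuous density $g_y$ for almost every $y$, and
\[
\E^\pi\sup_{t\in\R}\Big|\sqrt{2\pi V}\,g_y(t)-e^{\Lambda_k(y)}e^{-(t-W(y))^2/(2V)}\Big|\to0 .
\]
\end{lemma}

\begin{proof}
Put $X=(Q-W+k)/\sqrt V$ and $\varphi_y(\omega)=\E^{\mu^y}e^{k+i\omega X}$. Let $\tilde\xi$ be an independent copy of $\xi$, let $\Xi=(z,\xi,\tilde\xi)$, and let $\tilde k,\tilde X$ be the values of $k,X$ at $(z,\tilde\xi)$.

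Since $k$ has conditional mean zero, $k$ and $\tilde k$ are uncorrelated. So $k+\tilde k=\frac12(\Xi^\top P\Xi-\tr P)$ for a symmetric $P$ with $\norm P_\HS=2\norm k_2\le1/3$. Therefore
\[
\E^\pi e^{2\Lambda_k}=\E e^{k+\tilde k}=e^{-\tr P/2}\det(1-P)^{-1/2}\le e^{\norm P_\HS^2/2}\le2 .
\]
Let $\E_P$ denote expectation under the probability measure with density proportional to $e^{k+\tilde k}$. Under this measure, $\Xi\sim\N(0,(1-P)^{-1})$.

For fixed $a,b\in\R$, write $aX+b\tilde X=\frac12(\Xi^\top B\Xi-\tr B)$. Then $\norm B\le3(|a|+|b|)/\sqrt V$. Computing the variance of this form and its covariance with $k+\tilde k$ under the original measure, and using $k\in\Q_0$, we find
\[
\tfrac12\norm B_\HS^2=(a^2+b^2)\big(1+\norm k_2^2/V\big),\qquad\tfrac12\tr(PB)=(a+b)\norm k_2^2/\sqrt V .
\]
Now $(1-P)^{-1}=1+P+P(1-P)^{-1}P$, and the last term has bounded trace norm. So under $\E_P$, the variable $aX+b\tilde X$ has mean $\frac12\tr(PB)+O(\norm B)\to0$ and variance $\frac12\norm B_\HS^2+O(\norm B)\to a^2+b^2$. Apply Lemma~\ref{lem: quadratic}(a) to the matrix $(1-P)^{-1/2}B(1-P)^{-1/2}$. It shows that $(X,\tilde X)$ converges under $\E_P$ to a pair of independent standard Gaussians. Hence, for each $\omega$,
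\[
\E^\pi\big|\varphi_y(\omega)-e^{\Lambda_k-\omega^2/2}\big|^2=\E e^{k+\tilde k}\;\E_P\big[(e^{i\omega X}-e^{-\omega^2/2})(e^{-i\omega\tilde X}-e^{-\omega^2/2})\big]\to0 .
\]

For $(a,b)=(1,-1)$, the same matrix has norm at most $9/\sqrt V$ and Hilbert--Schmidt norm at least $1$. For large $V$, Lemma~\ref{lem: quadratic}(a) and Bernoulli's inequality therefore give
\[
\E^\pi|\varphi_y(\omega)|^2\le2\,|\E_Pe^{i\omega(X-\tilde X)}|\le2(1+81\omega^2/V)^{-V/324}\le2(1+\omega^2/8)^{-2}.
\]
By dominated convergence, $\int\E^\pi|\varphi_y(\omega)-e^{\Lambda_k-\omega^2/2}|\,d\omega\to0$. Fourier inversion completes the proof.
\end{proof}

To pass from limit laws to expectations, we must control the event that all prior samples fit badly. This needs care, because $s_1$ may grow faster than any exponential in $d$.

\begin{lemma}\label{lem: lower tail}
Let $M/M_*\to\tau\in(0,\infty)$ and $Y=(-\max_jQ_j)_+$. Then $\E Y^2=O(1)$.
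\end{lemma}

\begin{proof}
We work far enough along the sequence that $d$ and $d_0$ are large and $M\ge c\sqrt d\,e^I$. Put $d_y=\sum_i\rho_iz_i^2=d+2W$.

\textbf{Step 1: Change of measure.} For $0<\beta\le2$, let $\mu_\beta^y$ be the probability measure proportional to $e^{\beta Q}\mu$. Let $q_\beta$ be the mean of $Q$ and $\sigma_\beta^2$ the variance of $\beta Q$ under this measure, and put $\Delta_\beta=D_{KL}(\mu_\beta^y\|\mu)-I$. Then
\[
\log\frac{d\mu^y_\beta}{d\mu}=I+\Delta_\beta+\beta(Q-q_\beta),\qquad q_\beta'=\frac{\sigma_\beta^2}{\beta^2},\qquad\Delta_\beta'=\beta q_\beta',\qquad\Delta_1=q_1=W .
\]
Under $\mu^y_\beta$, the residuals $y_i-u_i$ are independent Gaussians with mean $y_i/(1+\beta s_i)$ and variance $s_i/(1+\beta s_i)$. Up to a constant, $\beta Q$ therefore has the form in Lemma~\ref{lem: quadratic}(b), with
\[
a_i=\frac{\beta s_i}{1+\beta s_i},\qquad b_i^2=\frac{\beta^2s_i(1+s_i)z_i^2}{(1+\beta s_i)^3},\qquad\sigma_\beta^2=\sum_i\big(\tfrac12a_i^2+b_i^2\big)\le d+4d_y .
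\]
That lemma gives $\mu(Q\ge q_\beta-C_0/\beta)\ge c\,e^{-I-\Delta_\beta}/\sqrt{d+d_y}$. Consequently,
\begin{equation}\label{eq: miss}
\PP\big(\max_jQ_j<q_\beta-C_0/\beta\bigm|y\big)\le\exp\Big(-\frac{c\,e^{-\Delta_\beta}}{\sqrt{1+d_y/d}}\Big),
\end{equation}
where $\beta$ may depend on $y$.

\textbf{Step 2: Deviations up to order $d$.} For $1/2\le\beta\le2$, the formulas above give $\sigma_\beta^2\ge\sigma_1^2/32$, where $\sigma_1^2=V+\sum_i\rho_i(1-\rho_i)(z_i^2-1)$. Put $c_1=1/512$ and $\eta=c_1/8$, and let $0<t\le\eta d$. By Lemma~\ref{lem: quadratic}(a) and $V\ge d/2$, outside an event of probability $Ce^{-ct}$ we have
\[
W^2\le\eta td\qquad\text{and}\qquad\sigma_1^2\ge d/4 .
\]
For such $y$, we have $d_y\le2d$ and $|t+W|\le2\sqrt{\eta td}\le c_1d/4$, and $q_\beta'\ge c_1d$ on $[1/2,2]$. Hence some $\beta\in[1/2,2]$ satisfies $q_\beta=-t$ and $|\beta-1|\le|t+W|/(c_1d)$. For this $\beta$,
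\[
\Delta_\beta=q_\beta+\int_1^\beta(b-1)q_b'\,db\le-t+\frac{(t+W)^2}{c_1d}\le-\frac t2 .
\]
By \eqref{eq: miss},
\begin{equation}\label{eq: moderate}
\PP(Y>t+2C_0)\le Ce^{-ct}\qquad(0<t\le\eta d).
\end{equation}

\textbf{Step 3: A fourth moment bound.} Let $\beta\le1$, and put $I(\beta)=\frac12\sum_i\log(1+\beta s_i)$ and $\Theta=1+\log(1+s_1)$. Since $a_i\le\rho_i$,
\begin{align*}
\Delta_\beta&=I(\beta)-I+\frac12\sum_i\Big(\frac{a_i^2z_i^2}{\rho_i}-a_i\Big)\le I(\beta)-I+\frac{d_y}2,\\
-q_\beta&=\frac12\sum_i\Big[\frac{a_i}\beta+z_i^2\Big(\frac{1+s_i}{(1+\beta s_i)^2}-1\Big)\Big]\le\frac{d+d_y}{2\beta}.
\end{align*}
The inequality $\log(1+s)\le\frac s{1+s}(1+\log(1+s))$ yields
\begin{equation}\label{eq: I growth}
I(\beta)\le\Theta\,\beta I'(\beta),\qquad\text{and in particular}\qquad d_0=I/\Theta\le d/2 .
\end{equation}
Thus $I(e^{-t})\le Ie^{-t/\Theta}\le I-d_0t/2$ for $0\le t\le\Theta$. Put $t_0=8d/d_0\ge16$. We claim that
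\begin{equation}\label{eq: crude}
\PP(Y>de^{2t})\le Ce^{-10t}\qquad(t\ge t_0).
\end{equation}

Suppose first that $t_0\le t\le\Theta$. Since $\E e^{d_y/4}\le e^{d/2}$, we have $\PP(d_y>d_0t/2)\le e^{-d_0t/16}$. On the complementary event, take $\beta=e^{-t}$. Then $d_y/d\le t/4$, $\Delta_\beta\le-d_0t/4$, and
\[
-q_\beta+C_0/\beta\le e^t(d/2+dt/8+C_0)\le de^{2t}.
\]
So \eqref{eq: miss} gives \eqref{eq: crude} once $d_0\ge160$.

Now suppose that $t>\Theta$. We have $Y\le|Q_1|$, where $Q_1=\frac12\sum_i(-s_iz_i^2+2y_iu_i'-u_i'^2)$ and $u'=Ax_1'$ is independent of $y$. Since $\sum_is_i\le(1+s_1)d$ and $\sum_is_i(1+s_i)\le(1+s_1)^2d$, the $L^{10}$ norm of this Gaussian quadratic form is at most $Ce^\Theta d$. Markov's inequality gives \eqref{eq: crude}.

Integrating \eqref{eq: crude} gives $\E Y^4\le Cd^4e^{8t_0}=Cd^4e^{64d/d_0}$.

\textbf{Combining the estimates.} By \eqref{eq: moderate}, $\E[Y^2;Y\le\eta d+2C_0]\le C$. By the Cauchy--Schwarz inequality, the remaining part of $\E Y^2$ is at most $Cd^2e^{32d/d_0-cd}$. This tends to zero because $d_0\to\infty$.
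\end{proof}

\section{Proofs for the threshold results}\label{app: proofs}

\subsection*{Proof of Theorem~\ref{thm: cutoff}}
Constants here depend only on $K$, and $I$ is assumed large. We write $\norm\cdot_p$ for $L^p$ norms. After whitening and centring, $y=u+\varepsilon$, where $\E u=0$ and $\varepsilon$ is standard Gaussian with density $\phi$. Put $\hat u=\E[u\mid y]$ and $S=\E|u|^2$. The density of $y$, also denoted by $\pi$, satisfies $\nabla\log\pi(y)=\hat u-y$.

As a Lipschitz image of a Gaussian measure, the law of $u$ has log-Sobolev and Poincar\'e constants at most $K^2$. We use two published consequences. First, Aida and Stroock \cite{AS} give
\begin{equation}\label{eq: AS}
\norm{F-\E F}_p\le C\sqrt p\,\big\||\nabla F|\big\|_p\qquad(p\ge2)
\end{equation}
for locally Lipschitz integrable functions $F(u,\varepsilon)$. Second, Klartag and Ordentlich \cite[Corollaries 1.3 and 1.4]{KO} give
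\[
\E|u-\hat u|^2\ge\frac S{1+K^2},\qquad I\ge\frac{S\log(1+K^2)}{2K^2}.
\]
Together with the standard bound $I\le S/2$, the latter show that $S\le CI$ and $\E|u-\hat u|^2\ge cI$.

\textbf{Step 1: Concentration of $Q$.} By \eqref{eq: AS}, $\||u|\|_p\le C(\sqrt I+\sqrt p)$. The function
\[
F=\ell-\varepsilon\cdot u=\log\phi(\varepsilon)-\log\pi(u+\varepsilon)-\varepsilon\cdot u
\]
has mean $I$ and gradients $\nabla_uF=u-\hat u$ and $\nabla_\varepsilon F=-\hat u$. Also $\norm{\varepsilon\cdot u}_p\le\sqrt p\,\||u|\|_p$. Hence, under $\lambda$,
\begin{equation}\label{eq: Q moments}
\norm Q_p\le C(\sqrt{pI}+p)\qquad(p\ge2).
\end{equation}

\textbf{Step 2: A lower bound on $V$.} Let $u'$ be a conditionally independent copy of $u$ given $y$. Put $\bar u=(u+u')/2$, $a=u'-u$ and
\[
X=\tfrac12|y-u|^2-\tfrac12|y-u'|^2=a\cdot(y-\bar u).
\]
Then $\E X^2=2V$ and $\E|a|^2=2\E|u-\hat u|^2\ge cI$. Given $(u,u')$, the density of $y$ is proportional to $\phi(y-u)\phi(y-u')/\pi(y)$. Its logarithmic derivative in the direction $a$ is $-X-a\cdot(\hat u-\bar u)$. Since all moments are finite, we may integrate by parts in $y$ to obtain
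\[
\E|a|^2=\E X^2+\E[X\,a\cdot(\hat u-\bar u)]\le2V+4\sqrt{2V}\,\||u|\|_4^2\le2V+C\sqrt V\,I .
\]
It follows that $V\ge c$.

\textbf{Step 3: Comparison of two variances.} Put $\eta=I^{-2}$, $k=\eta(Q-W)$ and $w=e^{\ell+k-\Lambda_k}$, so that $\E^\mu w=1$ for each $y$. Let $\bar w=M^{-1}\sum_jw(x_j',y)$. Since
\begin{equation}\label{eq: log w}
(1+\eta)Q=\log w-I+\Lambda_k+\eta W,
\end{equation}
inequality \eqref{eq: jensen} gives
\[
J(1+\eta)-J(1)\ge\E^\pi\Lambda_k+\E\log\bar w .
\]
By \eqref{eq: Q moments}, $\E^\lambda k^4\le CI^{-6}$ and $\E^\lambda e^{2k}\le4$. By Step 2, $\E^\lambda k^2\ge cI^{-4}$. Lemma~\ref{lem: mgf} therefore yields $\E^\pi\Lambda_k\ge cI^{-4}$.

Let $t=C_1\sqrt{I\log I}$ and suppose that $\log M\ge I+2t$. For a large enough $C_1$, inequality \eqref{eq: Q moments} with $p=40\log I$ gives $\lambda(Q+k>t)\le I^{-40}$. As in \cite{CD}, truncate $w$ at $e^{I+t}$. The truncated part has conditional variance at most $e^{I+t}$. Using $\Lambda_k\ge0$ for the remainder, we get
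\[
\E|\bar w-1|\le\sqrt{e^{I+t}/M}+2\,\E^\lambda[e^k;\,Q+k>t]\le5I^{-20}.
\]
Now let $u'$ denote the signal of an independent prior sample $x'$. Then
\[
Q(x',y)=Q(x,y)+(u'-u)\cdot\varepsilon-\tfrac12|u'-u|^2 .
\]
With \eqref{eq: log w} and $0\le\Lambda_k\le\E^{\mu^y}e^k$, this gives $\norm{\log w}_{L^2(\mu\otimes\pi)}\le CI$. By concavity of the logarithm, $\norm{(-\log\bar w)_+}_2\le CI$ as well. Splitting at $\bar w=1/2$, we find
\[
-\E\log\bar w\le2\,\E|\bar w-1|+CI\,\PP(\bar w<1/2)^{1/2}\le CI^{-9}.
\]
So $J(1+\eta)>J(1)$ for large $I$. By convexity, $\beta_M<1+\eta$, and hence $v_M>1-I^{-2}$. The bound $v_M<1$ is part of Theorem~\ref{thm: collapse}. \qed

\subsection*{Proof of Theorem~\ref{thm: expansion}}
It suffices to treat an arbitrary sequence of admissible pairs $(\beta,k)$, and we may pass to subsequences. Put $v=1/\beta$ and $R=R(\beta(Q+k))$.

\textbf{Step 1: The Laplace transform.} Let $g_y$ be the density from Lemma~\ref{lem: local}. Since $d\mu=e^{-I}e^{-(Q+k)}e^k\,d\mu^y$, for $\theta>0$ we have
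\[
\E[\exp(-\theta e^R)\mid y]=\Big(1-\frac{\psi_y(\theta)}M\Big)^M,\qquad\psi_y(\theta)=\int_\R\big(1-e^{-\theta e^{\beta t}}\big)e^{-t}\,Me^{-I}g_y(t)\,dt .
\]
Define
\[
\kappa_y=\tau\exp\Big(-\gamma+\frac{U-W(y)^2}{2V}+\Lambda_k(y)\Big).
\]
By Lemma~\ref{lem: local} and the definition of $M_*$, the quantity $\E^\pi|Me^{-I}g_y(t)-\kappa_y|$ is bounded uniformly in $t$. It tends to zero for each $t$, since $|e^{-(t-W)^2/(2V)}-e^{-W^2/(2V)}|\le|t|/\sqrt V$. Moreover,
\[
\int_\R\big(1-e^{-\theta e^{\beta t}}\big)e^{-t}\,dt=\Gamma(1-v)\,\theta^v .
\]
Thus $\E^\pi\psi_y(\theta)\le C\theta^v$ for all $\theta>0$. For each fixed $\theta$, dominated convergence gives
\begin{equation}\label{eq: psi}
\E^\pi\big|\psi_y(\theta)-\kappa_y\Gamma(1-v)\theta^v\big|\to0 .
\end{equation}

\textbf{Step 2: Second moments.} For the upper tail,
\[
\PP(R>t)\le2\,\E[1-\exp(-e^{R-t})]\le2\,\E^\pi\psi_y(e^{-t})\le Ce^{-vt}.
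\]
The same bound holds with $-k$ in place of $k$. For the lower tail, convexity of $g\mapsto R(g)$ gives
\[
R\ge2R(\beta Q)-R(\beta(Q-k))\ge-2\beta Y-R(\beta(Q-k))_+ .
\]
By Lemma~\ref{lem: lower tail}, $\E R^2=O(1)$.

\textbf{Step 3: The limit.} The variables $\log\kappa_y$ are bounded in $L^2$, because $\E^\pi W^4\le15V^2$, $\Lambda_k\ge0$ and $\E^\pi e^{2\Lambda_k}\le2$. Pass to a subsequence along which $\beta\to\beta_\infty=1/v_\infty$ and $\kappa_y$ converges in distribution to some $\kappa\in(0,\infty)$. By \eqref{eq: psi} and $M\to\infty$,
\[
\E\exp(-\theta e^R)\to\E\exp\big(-\kappa\,\Gamma(1-v_\infty)\,\theta^{v_\infty}\big).
\]
So $e^R$ converges in distribution to $(\kappa\,\Gamma(1-v_\infty))^{\beta_\infty}\mathcal S$. Here $\mathcal S$ is a positive stable variable, independent of $\kappa$, with $\E e^{-\theta\mathcal S}=\exp(-\theta^{v_\infty})$.

If $\mathcal E$ is an independent standard exponential variable, then $\mathcal E/\mathcal S$ has the law of $\mathcal E^{\beta_\infty}$. As $\E\log\mathcal E=-\gamma$, this gives $\E\log\mathcal S=(\beta_\infty-1)\gamma$. By the $L^2$ bounds, the means of $R$ and $\log\kappa_y$ converge to the means of their limits. Therefore
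\[
\E R=\beta\,\E^\pi\log\kappa_y+\beta\log\Gamma(1-v)+(\beta-1)\gamma+o(1).
\]
Finally, $\E^\pi W^2=U$ gives $\E^\pi\log\kappa_y=\log\tau-\gamma+\E^\pi\Lambda_k$, which yields the stated expansion. \qed

\begin{thebibliography}{99}
\bibitem{APSS} S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart, \emph{Importance sampling: intrinsic dimension and computational cost}, Statist. Sci. 32 (2017).
\bibitem{AS} S. Aida and D. Stroock, \emph{Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities}, Math. Res. Lett. 1 (1994).
\bibitem{BBM} G. Ben Arous, L. Bogachev and S. Molchanov, \emph{Limit theorems for sums of random exponentials}, Probab. Theory Related Fields 132 (2005).
\bibitem{BM} G. Biroli and M. M\'ezard, \emph{Kernel density estimators in large dimensions}, arXiv:2408.05807.
\bibitem{BKL} A. Bovier, I. Kurkova and M. L\"owe, \emph{Fluctuations of the free energy in the REM and the $p$-spin SK models}, Ann. Probab. 30 (2002).
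\bibitem{CD} S. Chatterjee and P. Diaconis, \emph{The sample size required in importance sampling}, Ann. Appl. Probab. 28 (2018).
\bibitem{Derrida} B. Derrida, \emph{Random-energy model: an exactly solvable model of disordered systems}, Phys. Rev. B 24 (1981).
\bibitem{Feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, 1971.
\bibitem{KO} B. Klartag and O. Ordentlich, \emph{The strong data processing inequality under the heat flow}, arXiv:2406.03427.
\bibitem{MC} Z. Ma and M. Collins, \emph{Noise contrastive estimation and negative sampling for conditional models: consistency and statistical efficiency}, EMNLP, 2018.
\bibitem{MS} D. McAllester and K. Stratos, \emph{Formal limitations on the measurement of mutual information}, AISTATS, 2020.
\bibitem{Rainforth} T. Rainforth, R. Cornish, H. Yang, A. Warrington and F. Wood, \emph{On nesting Monte Carlo estimators}, ICML, 2018.
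\bibitem{Rock} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.
\bibitem{SH} F. Schneider and T. Helin, \emph{Optimal approximation error approach in Bayesian inverse problems}, arXiv:2610.38434.
\bibitem{SHT} F. Schneider, T. Helin and L. Taghizadeh, \emph{A convex approximation framework for neural likelihood-based Bayesian inverse problems}, arXiv:2607.06252.
\bibitem{Whiteley} N. Whiteley, \emph{Similarity search generalisation in contrastive learning with InfoNCE loss}, arXiv:2607.09405.
\bibitem{YZ} E.-H. Yang and Z. Zhang, \emph{On the redundancy of lossy source coding with abstract alphabets}, IEEE Trans. Inform. Theory 45 (1999).
\bibitem{Yeh} C.-H. Yeh, C.-Y. Hong, Y.-C. Hsu, T.-L. Liu, Y. Chen and Y. LeCun, \emph{Decoupled contrastive learning}, ECCV, 2022.
\bibitem{Zador} P. Zador, \emph{Asymptotic quantization error of continuous signals and the quantization dimension}, IEEE Trans. Inform. Theory 28 (1982).
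\bibitem{ZYW} Z. Zhang, E.-H. Yang and V. K. Wei, \emph{The redundancy of source coding with a fidelity criterion, part one: known statistics}, IEEE Trans. Inform. Theory 43 (1997).
\end{thebibliography}

\end{document}
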